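\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemm}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}[1][Proof]{\bigskip\noindent\textbf{#1\, }}{\ \rule{0.5em}{0.5em}\par\bigskip}
\newcommand{\mbC}{\mathbb{C}}
\newcommand{\mbI}{\mathbb{I}}
\newcommand{\mbN}{\mathbb{N}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mbZ}{\mathbb{Z}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\Esp}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\what}{\widehat}
\newcommand{\wtilde}{\widetilde}

\begin{document}
\title{Two-sided risk bounds for frequency estimation in a signal-plus-noise model from discrete time observations with arbitrary pauses}
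\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: We study the estimation of frequencies and phases from observations which may be arbitrarily far apart. We first take complex exponentials with known amplitudes in Gaussian noise, the parameter being either periodic or also observed linearly in Gaussian noise. For every design and every sample size, we show that the minimax risk is the mean loss under the probability density proportional to the Hellinger affinity, up to a factor 8 in the noise variance and a factor 2 in the risk. This holds for the quadratic loss and for all mixtures of cosine losses. An explicit randomized estimator has exactly this density as its error law. We then take an integrated sinusoid with unknown amplitude, phase and noise variance, observed during sessions which are not too short, are sampled finely relative to the frequency band, and are separated by arbitrary pauses. We give a condition on the spectral window which is necessary and sufficient, up to a constant factor in the signal-to-noise ratio, for a given rate of frequency estimation to be attainable. Under a negligibility condition on the design, it decides in the same way whether the Cram\'er--Rao bound is attainable.

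\section{Introduction}

Let the process $\{X_t\}$ follow the integrated signal-plus-noise model
\begin{equation}\label{model}
dX_t=A\cos(\omega t+\phi)\,dt+\sigma\,dW_t,\qquad X_0=0,
\end{equation}
where $\{W_t\}$ is a Wiener process and $\theta:=(A,\omega,\phi,\sigma)$ is unknown. The process is observed at deterministic instants $0=t_0<\dots<t_n$. We ask how accurately a given set of instants determines the frequency $\omega$.

Dehay, El Waled and Monsan (2019) proved that the maximum likelihood and Bayesian estimators are efficient for a large class of integrated signals under non-equidistant sampling. They assume bounded delays, and their regularity conditions exclude an unknown frequency. Frequency estimation is well understood for continuous observation (Ibragimov and Has'minskii 1981), for equidistant sampling (Walker 1971) and for several random schemes (Hall, Reimann and Rice 2000; L\'evy-Leduc, Moulines and Roueff 2008). In all these settings the likelihood eventually concentrates on one peak, and the Fisher information gives the answer.

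Long pauses change the problem. They increase the Fisher information, but the number of cycles elapsed during a pause may be lost. The likelihood then has many peaks of comparable height, and the accuracy depends on how they are arranged. There are lower bounds valid for any design (Ziv and Zakai 1969; Weiss and Weinstein 1985), and approximations of the risk of the maximum likelihood estimator which add up the contributions of the side peaks (Rife and Boorstyn 1974; Athley 2005). To our knowledge, no explicit upper and lower bounds have been shown to match for general designs.

This paper provides such bounds. We work first in a model of noisy complex exponentials, called the phase model below. There the Hellinger affinity between the parameters $\alpha$ and $\alpha+u$ is an explicit function $e^{-D(u)/8}$ of $u$. The method of Ibragimov and Has'minskii requires this function to decay quickly; this is condition B4 in Dehay et al.\ (2019). We require no such decay, and normalize it instead. Writing $\mu_c$ for the probability law with density proportional to $e^{-cD}$, we prove that
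\begin{equation}\label{eq:headline}
\frac12\int\ell\,d\mu_1\ \le\ \inf_{\bar\alpha}\sup_\alpha\Esp_\alpha\big[\ell(\bar\alpha-\alpha)\big]\ \le\ \int\ell\,d\mu_{1/8}
\end{equation}
for every design, dimension and sample size, when $\ell$ is quadratic or a mixture of cosine losses. The two integrals are the same function of the design, evaluated at noise variances in the ratio 8. From these bounds we derive the attainable rates in model~(\ref{model}), for finely sampled sessions of a minimal length separated by arbitrary pauses.

The closest earlier results concern angular synchronization, which is another phase model; there $\mu_c$ is the ferromagnetic XY model. Abbe, Massouli\'e, Montanari, Sly and Srivastava (2018) observed that recovery on the grids $\mbZ^d$ follows the same pattern as ordering in spin models. Their positive result for $d\ge3$, like that of Garban and Spencer (2022), rests on special random paths in the grid. In the other direction, the inequality of Messager, Miracle-Sol\'e and Pfister (1978) bounds a posterior correlation by a ferromagnetic one, but a weak observation of amplitude $a$ then receives a coupling of order $a$, whereas the right order is $a^2$. Polyanskiy and Wu (2020) and Abbe and Boix-Adser\`a (2020) give bounds by percolation, which are not sharp for angles: $\mbZ^2$ percolates, yet recovery fails there. Our bounds compare the two models in both directions on every graph.

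Section~\ref{sect:framework} describes the sampling scheme and the phase model. Section~\ref{sect:risk} proves~(\ref{eq:headline}). Section~\ref{sect:freq} treats rates and efficiency in model~(\ref{model}), and Section~\ref{sect:examples} gives two examples. Three technical lemmas are proved in Appendix~A.

\section{Framework}\label{sect:framework}

Fix $0<\omega_-<\omega_+$. For $\rho>0$, let $\Theta_\rho$ be the set of parameters with
$$A>0,\quad\sigma>0,\quad A^2/\sigma^2\ge\rho,\quad\omega\in(\omega_-,\omega_+),\quad\phi\in[0,2\pi].$$
The instants $t_i$ may change with $n$. Put $\Delta_i:=t_i-t_{i-1}$. The observation is equivalent to the vector $Y$ of normalized increments $Y_i:=(X_{t_i}-X_{t_{i-1}})/\sqrt{\Delta_i}$, which are independent Gaussian variables with variance $\sigma^2$.

Fix $0<h<\pi/(8\omega_+)$. A delay $\Delta_i>h$ is called a \emph{pause}. The pauses cut the sequence of instants into \emph{sessions}.

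\bigskip
\textbf{Assumption A1}\quad Every session lasts at least $8h$.

\bigskip
\textbf{Assumption A2}\quad The total duration of the sessions tends to infinity with $n$.

\bigskip
In each session, keep the first instant, and then repeatedly keep the first instant at distance at least $h$ after the last one kept. This gives intervals with lengths in $[h,2h]$. Group them by four into \emph{blocks}, and leave aside an incomplete last group. Let $s_1<\dots<s_N$ be the origins of all the blocks. By A1, every session starts with a block, and every time within a session lies less than $16h$ after the latest origin. By A2, $N\to\infty$.

Define the spectral window and, for $c>0$, a probability law on $\mbR$ by
\begin{equation}\label{eq:nu}
G_n(\lambda):=\sum_{j=1}^Ne^{\ii\lambda s_j},\qquad
\nu_{n,c}(d\lambda)\ \propto\ e^{-N\lambda^2}I_0\big(c|G_n(\lambda)|\big)\,d\lambda,
\end{equation}
where $I_0(x):=\frac1{2\pi}\int_0^{2\pi}e^{x\cos\varphi}d\varphi$. A positive sequence $\{\delta_n\}$ satisfies \emph{condition} $\mathrm T(c)$ when
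$$\lim_{M\to\infty}\limsup_{n\to\infty}\nu_{n,c}\big(|\lambda|>M\delta_n\big)=0.$$

We shall compare model~(\ref{model}) with the following \emph{phase model}. The parameter is $\alpha\in\mbR^d$, and one observes $Z=(Z_0,\dots,Z_N)$, where
\begin{equation}\label{eq:phase}
Z_0=L\alpha+\xi_0,\qquad Z_j=a_je^{\ii\ps{k_j}{\alpha}}+\xi_j,\quad j=1,\dots,N.
\end{equation}
The invertible matrix $L$, the amplitudes $a_j>0$ and the vectors $k_j\in\mbR^d$ are known and arbitrary. The noises are independent standard Gaussian vectors, in $\mbR^d$ for $\xi_0$ and in $\mbC=\mbR^2$ for the others. We call this the \emph{Euclidean case}. In the \emph{periodic case}, $\alpha\in(\mbR/2\pi\mbZ)^d$, $k_j\in\mbZ^d$, there is no $Z_0$, and we set $L=0$. In both cases let
$$D(u):=|Lu|^2+\sum_{j=1}^Na_j^2\big|e^{\ii\ps{k_j}{u}}-1\big|^2,\qquad
\mu_c(du):=\frac{e^{-cD(u)}du}{\int e^{-cD(v)}dv},$$
and $\what\mu_c(k):=\int\cos\ps ku\,\mu_c(du)$.

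Let $\mcL$ be the class of losses $\ell(u)=\int(1-\cos\ps ku)\,\Pi(dk)$, where $\Pi$ is a $\sigma$-finite measure on $\mbR^d$, or on $\mbZ^d$ in the periodic case. The minimax risk is
$$\mcR(\ell):=\inf_{\bar\alpha}\sup_\alpha\Esp_\alpha\big[\ell(\bar\alpha-\alpha)\big].$$
Throughout the paper, estimators may be randomized.

\paragraph{Remarks}\quad

1) Nothing is assumed about the number of pauses, their lengths or their arithmetic. No normalized Fisher information is assumed to converge, and no identifiability condition is imposed.

2) The choice $\alpha=(\omega,\phi)$, $k_j=(s_j,1)$ gives a complex sinusoid sampled at arbitrary times. The choice $k_j=(1,s_j,\dots,s_j^{d-1})$ gives a polynomial phase. The observation $Z_0$ plays the part of a known frequency band, and it may be arbitrarily imprecise.

3) In the Euclidean case, $\mcL$ contains $|u_1|^r$ for $0<r<2$ and $1-e^{-|u_1|/\delta}$ for $\delta>0$. Thus a loss may involve one coordinate only, the others being nuisance parameters.

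\section{Minimax risk in the phase model}\label{sect:risk}

\subsection{An estimator with an explicit error law}

The estimator below samples from the square root of the likelihood, a device used by Walker and Hjort (2001) to prove consistency. The new step is a random degradation of the data, after which the error law is exact. The identity obtained is akin to those of Nishimori (1981).

\begin{proposition}\label{prop:upper}
There is an estimator $\what\alpha$ such that $\what\alpha-\alpha$ has law $\mu_{1/8}$ under $\Prob_\alpha$, for every $\alpha$. In the Euclidean case there is also an unbiased estimator $\wtilde\alpha$ such that, for all $\alpha$ and $k$,
$$\Esp_\alpha\ps k{\wtilde\alpha-\alpha}^2=\frac14\int\ps ku^2\,\mu_{1/8}(du).$$
\end{proposition}

\begin{proof}
Let $p_\alpha$ be the density of $Z$ and $m(\alpha)$ its mean. Then $|m(\alpha+u)-m(\alpha)|^2=D(u)$. Completing the square shows that $\sqrt{p_\alpha p_{\alpha+u}}$ equals $e^{-D(u)/8}$ times the Gaussian density with mean $\frac12\big(m(\alpha)+m(\alpha+u)\big)$ and identity covariance.

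Draw $U$ from $\mu_{1/8}$ and new standard noises $\xi_j'$, independently of each other and of $Z$. Put $b_j:=(1+e^{\ii\ps{k_j}U})/2$, so that $|b_j|\le1$, and
$$Z_0':=Z_0+\tfrac12LU,\qquad Z_j':=b_jZ_j+\sqrt{1-|b_j|^2}\,\xi_j'.$$
Given $U=u$, the vector $Z'$ is Gaussian with mean $\frac12\big(m(\alpha)+m(\alpha+u)\big)$ and identity covariance. Hence under $\Prob_\alpha$ the pair $(U,Z')$ has density
\begin{equation}\label{eq:joint}
(u,z)\mapsto\frac{\sqrt{p_\alpha(z)\,p_{\alpha+u}(z)}}{\int e^{-D(v)/8}\,dv}.
\end{equation}
The conditional density of $\alpha+U$ given $Z'=z$ is therefore
$$q_z(v):=\sqrt{p_v(z)}\Big/\int\sqrt{p_{v'}(z)}\,dv',$$
which does not depend on $\alpha$. Draw $\what\alpha$ from $q_{Z'}$. It has the same law as $\alpha+U$, which proves the first claim.

In the Euclidean case put $\wtilde\alpha:=\int v\,q_{Z'}(v)\,dv-U/2$. Then $\wtilde\alpha-\alpha=\Esp_\alpha[U|Z']-U/2$, which is centred because $\mu_{1/8}$ is symmetric. With $V:=\ps kU$ and $V':=\Esp_\alpha[V|Z']$ we have $\Esp_\alpha[VV']=\Esp_\alpha[V'^2]$. Thus $\Esp_\alpha(V'-V/2)^2=\Esp[V^2]/4$.
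\end{proof}

\subsection{A lower bound for the Bayesian risk}

The superscript $*$ denotes transposition.

\begin{proposition}\label{prop:lower}
Let $\alpha$ have the prior law $\mcN\big(\alpha_0,(L^*L)^{-1}\big)$ in the Euclidean case, and the uniform law in the periodic case. Suppose that only $Z_+:=(Z_1,\dots,Z_N)$ is observed. Then for every $k$ in $\mbR^d$, respectively in $\mbZ^d$,
\begin{equation}\label{eq:corr}
\Esp\Big|\Esp\big[e^{\ii\ps k\alpha}\,\big|\,Z_+\big]\Big|^2\le\what\mu_1(k).
\end{equation}
Every estimator satisfies $\Esp[\ell(\bar\alpha-\alpha)]\ge\frac12\int\ell\,d\mu_1$ for all $\ell\in\mcL$. In the Euclidean case it also satisfies $\Esp\ps k{\bar\alpha-\alpha}^2\ge\int\ps ku^2\mu_1(du)$.
\end{proposition}

The proof passes to a more informative experiment whose likelihood is the squared modulus of a trigonometric polynomial. Step (ii) is a classical form of a bound from quantum phase estimation (see Holevo 1982). The expansion in step (iii) is similar to the double random currents of Aizenman (1982). The main point is the convolution identity in that step.

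\begin{proof}
(i) \emph{A Poisson experiment.} Let $m_1,\dots,m_N$ be independent Poisson variables with means $2a_j^2$, independent of $\alpha$. For each $j$, observe $m_j$ independent points $y$ of the unit circle, with density $1+\mathrm{Re}\big(\bar y\,e^{\ii\ps{k_j}\alpha}\big)$ relative to the uniform law $dy$. Call the whole observation $\Xi$. Lemma~\ref{lemm:poisson} in Appendix~A states that
\begin{equation}\label{eq:lessnoisy}
\Esp\,\Var(\psi\,|\,\Xi)\le\Esp\,\Var(\psi\,|\,Z_+)
\end{equation}
for every square integrable function $\psi$ of $\alpha$. We shall prove that
\begin{equation}\label{eq:poisson}
\Esp\Big|\Esp\big[e^{\ii\ps k\alpha}\,\big|\,\Xi\big]\Big|\le\what\mu_1(k).
\end{equation}
Take first the Euclidean case. After an affine change of parameter and known rotations of the points, we may assume that $L=\mbI$ and $\alpha_0=0$. Let $g_v$ be the density of $\mcN(0,v\mbI)$.

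\medskip
(ii) \emph{Fourier transform.} Fix $m=(m_j)$. Index the points by a set $\mcE$ of cardinality $|m|=\sum m_j$. Let $k(e)$ be the vector $k_j$ attached to the point $e$, and put $k(B):=\sum_{e\in B}k(e)$ for $B\subset\mcE$. The joint density of $\alpha$ and $y=(y_e)$ is $|\Psi_y(\alpha)|^2$, where
$$\Psi_y(\alpha):=\sqrt{g_1(\alpha)}\,\prod_{e\in\mcE}\frac{1+\bar y_e\,e^{\ii\ps{k(e)}\alpha}}{\sqrt2}.$$
The unitary Fourier transform of $\sqrt{g_1}$ is $\sqrt{g_{1/4}}$. So that of $\Psi_y$ is
$$\what\Psi_y(\eta)=2^{-|m|/2}\sum_{B\subset\mcE}\Big(\prod_{e\in B}\bar y_e\Big)\sqrt{g_{1/4}\big(\eta-k(B)\big)}.$$
The monomials in $y$ are orthonormal. Hence $\int|\what\Psi_y(\eta)|^2dy=f_{m,1/4}(\eta)$, where
$$f_{m,v}(\eta):=2^{-|m|}\sum_{B\subset\mcE}g_v\big(\eta-k(B)\big).$$
Plancherel's formula, followed by the Cauchy--Schwarz inequality in $y$, gives
\begin{align*}
\int\Big|\int e^{\ii\ps k\alpha}|\Psi_y(\alpha)|^2d\alpha\Big|\,dy
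&=\int\Big|\int\what\Psi_y(\eta-k)\,\overline{\what\Psi_y(\eta)}\,d\eta\Big|\,dy\\
&\le\int\sqrt{f_{m,1/4}(\eta-k)\,f_{m,1/4}(\eta)}\,d\eta.
\end{align*}
For a probability density $P$ on $\mbN^N\times\mbR^d$, let
$$\mcA(P):=\sum_m\int\sqrt{P(m,\eta-k)\,P(m,\eta)}\,d\eta$$
be the Hellinger affinity between $P$ and its translate by $(0,k)$. Averaging over $m$, we find that the left side of~(\ref{eq:poisson}) is at most $\mcA(P)$, for $P(m,\eta):=\Prob(m)f_{m,1/4}(\eta)$.

For $b\in\mbN^N$ write $k(b):=\sum b_jk_j$ and $w(b):=\prod a_j^{2b_j}/b_j!$. By Poisson thinning, $P$ is the law of $\big(b+b',\,k(b)+\zeta\big)$. Here $b,b',\zeta$ are independent, $b$ and $b'$ have the Poisson law proportional to $w$, and $\zeta$ has density $g_{1/4}$.

\medskip
(iii) \emph{A convolution whose square root is explicit.} Define a probability density $Q$ by
$$Q(m,\eta)\ \propto\ 4^{|m|}w(m)\,f_{m,1}(\eta)^2.$$
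Expand the square as a sum over pairs $B,B'\subset\mcE$. Let $b,b',r,r'\in\mbN^N$ count the points of each type which lie respectively in both sets, in neither, in $B$ only and in $B'$ only. There are $\prod_jm_j!/(b_j!\,b_j'!\,r_j!\,r_j'!)$ pairs with given counts. We also have
\begin{equation}\label{eq:gauss}
g_1(x-s)\,g_1(x-s')=g_2(s-s')\,g_{1/2}\big(x-\tfrac12(s+s')\big).
\end{equation}
Therefore $Q(m,\eta)$ is proportional to
$$\sum_{b+b'+r+r'=m}w(b)w(b')\;w(r)w(r')\,g_2\big(k(r)-k(r')\big)\;g_{1/2}\big(\eta-k(b)-\tfrac12k(r+r')\big).$$
Since $g_{1/2}=g_{1/4}*g_{1/4}$, this says that $Q$ is the convolution of $P$ with a probability law. That law is the law of $\big(r+r',\,\frac12k(r+r')+\zeta'\big)$, where $(r,r')$ has weights proportional to $w(r)w(r')g_2(k(r)-k(r'))$ and $\zeta'$ is independent with density $g_{1/4}$. Convolution commutes with translations, and a Markov kernel cannot decrease the Hellinger affinity. Hence $\mcA(P)\le\mcA(Q)$.

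\medskip
(iv) \emph{Computation of $\mcA(Q)$.} By the definition of $Q$, we have $\mcA(Q)=F(k)/F(0)$ with
$$F(k):=\sum_m4^{|m|}w(m)\int f_{m,1}(\eta-k)\,f_{m,1}(\eta)\,d\eta.$$
The characteristic function of $f_{m,1}$ has squared modulus $e^{-|u|^2}\prod_j\cos^{2m_j}(\ps{k_j}u/2)$. By Plancherel's formula,
$$F(k)=(2\pi)^{-d}\int\cos\ps ku\,\exp\Big\{-|u|^2+\sum_j4a_j^2\cos^2\frac{\ps{k_j}u}2\Big\}\,du.$$
The exponent equals $4\sum a_j^2-D(u)$. So $\mcA(Q)=\what\mu_1(k)$, and~(\ref{eq:poisson}) is proved.

In the periodic case, omit the factor $\sqrt{g_1(\alpha)}$ in $\Psi_y$ and use Fourier series. Integrals in $\eta$ become sums over $\mbZ^d$, and every other $g_v$ becomes the indicator of $\{0\}$. Identity~(\ref{eq:gauss}) remains true, and steps (ii)--(iv) are unchanged.

\medskip
(v) \emph{Conclusion.} Apply~(\ref{eq:lessnoisy}) to the real and imaginary parts of $\psi=e^{\ii\ps k\alpha}$. As $|\psi|=1$,
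$$\Esp\big|\Esp[\psi|Z_+]\big|^2\le\Esp\big|\Esp[\psi|\Xi]\big|^2\le\Esp\big|\Esp[\psi|\Xi]\big|\le\what\mu_1(k).$$
This is~(\ref{eq:corr}). For any estimator it gives
$$2\,\Esp\big[1-\cos\ps k{\bar\alpha-\alpha}\big]=\Esp\big|e^{\ii\ps k{\bar\alpha}}-\psi\big|^2\ge1-\what\mu_1(k),$$
and we integrate with respect to $\Pi$.

In the Euclidean case let $V:=\ps k\alpha-\Esp[\ps k\alpha|\Xi]$. By~(\ref{eq:poisson}), $\Esp\cos(tV)\le\what\mu_1(tk)$, whence $t^2\Esp[V^2]/2\ge1-\what\mu_1(tk)$. Letting $t\to0$ gives $\Esp[V^2]\ge\int\ps ku^2\mu_1(du)$. Inequality~(\ref{eq:lessnoisy}) with $\psi=\ps k\alpha$ ends the proof.
\end{proof}

\subsection{Two-sided bounds}

\begin{theorem}\label{theor:risk}
The following bounds hold in every phase model.

(a) For every $\ell\in\mcL$,
$$\frac12\int\ell\,d\mu_1\le\mcR(\ell)\le\int\ell\,d\mu_{1/8}.$$

(b) In the Euclidean case, for $\ell(u)=\ps ku^2$,
$$\int\ell\,d\mu_1\le\mcR(\ell)\le\frac14\int\ell\,d\mu_{1/8}.$$

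(c) In the periodic case with the uniform prior, for every $k\in\mbZ^d$,
$$\what\mu_{1/8}(k)\le\Esp\Big|\Esp\big[e^{\ii\ps k\alpha}\,\big|\,Z\big]\Big|^2\le\what\mu_1(k).$$
\end{theorem}

\begin{proof}
Proposition~\ref{prop:upper} gives the upper bounds in (a) and (b). The minimax risk dominates every Bayesian risk, so Proposition~\ref{prop:lower} gives the lower bound in the periodic case.

In the Euclidean case take the prior $\mcN\big(0,(\epsilon L^*L)^{-1}\big)$. Given $Z_0$, the parameter is Gaussian with covariance $\big((1+\epsilon)L^*L\big)^{-1}$. Apply Proposition~\ref{prop:lower} conditionally, with $\sqrt{1+\epsilon}\,L$ in place of $L$. Then let $\epsilon\downarrow0$, using monotone convergence in $\int\ell e^{-D}$ and in $\int e^{-D}$.

The right inequality in (c) is~(\ref{eq:corr}). For the left one, integrate~(\ref{eq:joint}) in $u$. This shows that under the uniform prior, the posterior density of $\alpha$ given $Z'$ is $q_{Z'}$. So $\alpha$ and $\what\alpha$ are independent and identically distributed given $Z'$, and
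$$\what\mu_{1/8}(k)=\Esp\,e^{\ii\ps k{\what\alpha-\alpha}}=\Esp\Big|\Esp\big[e^{\ii\ps k\alpha}\,\big|\,Z'\big]\Big|^2.$$
Since $Z'$ is a randomization of $Z$, Jensen's inequality concludes.
\end{proof}

\paragraph{Remarks}\quad

1) Multiplying the noise variance by 8 divides $D$ by 8. If $\mcR'$ is the minimax risk in this noisier model, then (a) gives $\mcR(\ell)\le\int\ell\,d\mu_{1/8}\le2\mcR'(\ell)$.

2) The upper bound in (b) is an equality in the linear Gaussian model $N=0$.

3) In (c), the index $1/8$ cannot be increased. Take $d=1$, $(k_1,k_2)=(2,1)$, $k=1$, $a_2=a$, and let $a_1\to\infty$. Then $1-\what\mu_c(1)$ tends to $2/(1+e^{4ca^2})$. Even if $\alpha$ is known modulo $\pi$, a sign remains to be found, so the mean square error on $e^{\ii\alpha}$ is at least $\Prob(\mcN(0,1)>a)=e^{-a^2/2+o(a^2)}$. This forces $c\le1/8$.

4) In (c), the index 1 cannot be lowered below $1/2$. For one observation with $k_1=k=1$ and $a_1=a\to0$, the middle term is equivalent to $a^2/2$, while $\what\mu_c(1)\sim ca^2$. Thus the best possible ratio between the two indices lies between 4 and 8. We do not know its value.

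\section{Estimation of the frequency}\label{sect:freq}

We return to model~(\ref{model}). Put $x_j:=Ae^{\ii(\omega s_j+\phi)}$ and $x:=(x_j)\in\mbC^N$. For $w\in[\omega_-,\omega_+]$ define a real-linear map $H(w):\mbC^N\to\mbR^n$ as follows. Given $i$, let $j$ be the last index with $s_j\le t_{i-1}$, and set
$$\big(H(w)z\big)_i:=\begin{cases}
\Delta_i^{-1/2}\displaystyle\int_{t_{i-1}}^{t_i}\mathrm{Re}\big(z_je^{\ii w(t-s_j)}\big)\,dt&\text{if }\Delta_i\le h,\\[10pt]
\Delta_i^{-1/2}\,w^{-1}\,\mathrm{Im}\big(z_{j+1}-z_je^{\ii w(t_{i-1}-s_j)}\big)&\text{if }\Delta_i>h.
\end{cases}$$
In the second case $t_i=s_{j+1}$. Hence
\begin{equation}\label{eq:H}
Y=H(\omega)x+\sigma\varepsilon,\qquad\varepsilon\sim\mcN(0,\mbI).
\end{equation}
Similarly, let $R_j\in\mbR^4$ collect the normalized increments over the four intervals of block $j$. These vectors are independent, and
$$R_j\sim\mcN\big(V_j(\omega)x_j\,,\,\sigma^2\mbI\big).$$
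Here the coordinate of $V_j(w)z$ for an interval $E$ is $|E|^{-1/2}\int_E\mathrm{Re}\big(ze^{\ii w(t-s_j)}\big)dt$.

Lemma~\ref{lemm:matrices} provides constants $\kappa,K>0$, depending only on $h$ and $\omega_\pm$. The singular values of $V_j(w)$ and $H(w)$ are at least $\kappa$, and the operator norms of $H(w)$ and of its first two derivatives are at most $K$. For an injective matrix $V$ we write $V^+:=(V^*V)^{-1}V^*$.

\subsection{Attainable rates}

We say that the rate $\{\delta_n\}$ is \emph{attainable on} $\Theta_\rho$ if there are estimators $\bar\omega_n$ such that, for every compact subset $\mathcal K$ of $\Theta_\rho$,
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\theta\in\mathcal K}\Prob_\theta\big(|\bar\omega_n-\omega|>M\delta_n\big)=0.$$
The estimators may depend on $\rho$.

\begin{theorem}\label{theor:rates}
Assume A1 and A2, and put $c_1:=\kappa^2/8$ and $c_2:=2K^2$. For every $\rho>0$ and every positive sequence $\{\delta_n\}$,
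$$\mathrm T(c_1\rho)\ \Longrightarrow\ \{\delta_n\}\text{ is attainable on }\Theta_\rho\ \Longrightarrow\ \mathrm T(c_2\rho).$$
In particular, the rate is attainable for every $\rho$ if and only if $\mathrm T(c)$ holds for every $c>0$. It is attainable for some $\rho$ if and only if $\mathrm T(c)$ holds for some $c>0$.
\end{theorem}

\begin{proof}
We use the phase model with $\alpha=(\omega,\phi)$, $k_j=(s_j,1)$ and $a_j=a$. Consider the law on $\mbR^2$ with density proportional to
\begin{equation}\label{eq:planar}
\exp\big\{-N\lambda^2-\varphi^2+c\,\mathrm{Re}\big(e^{\ii\varphi}G_n(\lambda)\big)\big\}.
\end{equation}
It equals $\mu_{1/8}$ when $L^*L=8\,\mathrm{diag}(N,1)$ and $c=a^2/4$. It equals $\mu_1$ when $L^*L=\mathrm{diag}(N,1)$ and $c=2a^2$. The $2\pi$-periodization of $e^{-\varphi^2}$ lies between two positive constants. So the $\lambda$-marginal of~(\ref{eq:planar}) lies between two absolute multiples of $\nu_{n,c}$, and it may replace $\nu_{n,c}$ in $\mathrm T(c)$.

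We also use the standard bound in terms of the Kullback--Leibler divergence: for every event $E$,
\begin{equation}\label{eq:KL}
P(E)\,\ln\big(1/Q(E)\big)\le\mathrm{KL}(P\|Q)+\ln2.
\end{equation}

(i) \emph{Sufficiency.} Take $a^2=\kappa^2\rho/2$ and $L^*L=8\,\mathrm{diag}(N,1)$. Consider a deterministic triple $\vartheta=(A',\omega',\sigma')$ with $A'^2/\sigma'^2\ge\rho/2$. Write $V_j^+$ for $V_j^+(\omega')$ and form
$$Z_0:=L(\omega',0)^*+\zeta_0,\qquad Z_j:=\frac a{A'}V_j^+R_j+\zeta_j.$$
The $\zeta_j$ are simulated independent centred Gaussian vectors. The covariance of $\zeta_0$ is $\mbI$, and that of $\zeta_j$ is $\mbI-(a\sigma'/A')^2V_j^+V_j^{+*}$, which is non-negative since $\|V_j^+\|\le1/\kappa$. Let $\what\omega(\vartheta)$ be the first coordinate of the estimator $\what\alpha$ of Proposition~\ref{prop:upper}, computed from these $Z_j$. For the other triples put $\what\omega(\vartheta):=\omega'$.

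Fix a compact set $\mathcal K\subset\Theta_\rho$ and $M_0>0$. Suppose that $\theta\in\mathcal K$, and that each coordinate of $\vartheta$ is within $M_0/\sqrt N$ of its true value. For large $N$ we then have $A'^2/\sigma'^2\ge\rho/2$, and the $Z_j$ are independent and Gaussian. For $j\ge1$, their means and covariances differ by $O(N^{-1/2})$ from those in~(\ref{eq:phase}). The mean of $Z_0$ differs from $L\alpha$ by $O(1)$. So the divergence of their law from that of~(\ref{eq:phase}) is at most a constant $C=C(\mathcal K,M_0)$. By Proposition~\ref{prop:upper} and~(\ref{eq:KL}),
$$\Prob_\theta\big(|\what\omega(\vartheta)-\omega|>M\delta_n\big)\le\frac{C+\ln2}{-\ln\mu_{1/8}(|\lambda|>M\delta_n)}=:\epsilon_n(M).$$
Condition $\mathrm T(c_1\rho)$ gives $\lim_M\limsup_n\epsilon_n(M)=0$.

Lemma~\ref{lemm:pilot} provides an estimator $\wtilde\vartheta$ of $(A,\omega,\sigma)$ with error $O_\Prob(N^{-1/2})$, uniformly on $\mathcal K$. Following Le Cam (see Le Cam and Yang 2000), round it to the nearest point of the grid $N^{-1/2}\mbZ^3$ in $(0,\infty)\times[\omega_-,\omega_+]\times(0,\infty)$. Set $\what\omega_n:=\what\omega(\wtilde\vartheta)$. At most $(2M_0+1)^3$ grid points are within $M_0/\sqrt N$ of the true triple. Therefore
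\begin{align*}
\Prob_\theta\big(|\what\omega_n-\omega|>M\delta_n\big)\le{}&\Prob_\theta\big(|\wtilde\vartheta-(A,\omega,\sigma)|_\infty>M_0/\sqrt N\big)\\
&+(2M_0+1)^3\epsilon_n(M).
\end{align*}
Let $n$, then $M$, then $M_0$ tend to infinity.

\medskip
(ii) \emph{Necessity.} Let $\bar\omega_n$ attain the rate. Fix $A,\sigma$ with $A^2/\sigma^2=\rho$, and fix $\omega_0\in(\omega_-,\omega_+)$. Take $a^2=K^2\rho$, $L^*L=\mathrm{diag}(N,1)$, and the prior of Proposition~\ref{prop:lower} centred at $(\omega_0,0)$. From the observation $Z_+$ of the phase model, form
$$Y':=\frac AaH(\omega_0)Z_++\zeta,\qquad\zeta\sim\mcN\Big(0\,,\,\sigma^2\mbI-\frac{A^2}{a^2}H(\omega_0)H(\omega_0)^*\Big),$$
with $\zeta$ independent of the rest. Its covariance is non-negative because $\|H(\omega_0)\|\le K$. Given $\alpha$, we have $Y'\sim\mcN\big(H(\omega_0)x,\sigma^2\mbI\big)$.

If $|\omega-\omega_0|\le M_0/\sqrt N$ and $N$ is large, the divergence of this law from that of~(\ref{eq:H}) is
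$$\frac{|(H(\omega_0)-H(\omega))x|^2}{2\sigma^2}\le\frac{K^2M_0^2\rho}2.$$
By~(\ref{eq:KL}), $\big(\bar\omega_n(Y')-\omega\big)/\delta_n$ is asymptotically tight, uniformly in these $\omega$ and in $\phi$. Under the prior, $\sqrt N(\omega-\omega_0)$ is standard Gaussian, so the same ratio is also tight under the joint law. Apply Proposition~\ref{prop:lower} to $\ell(\lambda,\varphi)=1-e^{-|\lambda|/(M\delta_n)}$:
$$\frac{1-e^{-1}}2\,\mu_1\big(|\lambda|>M\delta_n\big)\le\Esp\Big[1-e^{-|\bar\omega_n(Y')-\omega|/(M\delta_n)}\Big].$$
The upper limit in $n$ of the right side tends to 0 as $M\to\infty$. This is $\mathrm T(2a^2)=\mathrm T(c_2\rho)$.
\end{proof}

\subsection{Efficient estimation}

Let $\bar s$ be the mean of the $s_j$, and let
$$\delta_n^\circ:=\Big(\sum_{j=1}^N(s_j-\bar s)^2\Big)^{-1/2}.$$
Denote by $1/J_n(\theta)$ the Cram\'er--Rao bound for $\omega$, that is, the corresponding diagonal entry of the inverse Fisher information matrix of $Y$. We call $\bar\omega_n$ \emph{efficient on} $\Theta_\rho$ if $\sqrt{J_n(\theta)}\,(\bar\omega_n-\omega)$ converges in law to $\mcN(0,1)$, uniformly on compact subsets of $\Theta_\rho$.

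\begin{theorem}\label{theor:effic}
Assume A1, A2 and $(s_N-s_1)\,\delta_n^\circ\to0$. If $\{\delta_n^\circ\}$ satisfies $\mathrm T(c_1\rho)$, then an efficient estimator on $\Theta_\rho$ exists. If such an estimator exists, then $\{\delta_n^\circ\}$ satisfies $\mathrm T(c_2\rho)$.
\end{theorem}

\begin{proof}
All the estimates below are uniform on compact subsets of $\Theta_\rho$. The $s_j$ are at least $4h$ apart, so $\delta_n^\circ=O(N^{-3/2})$. Replace $\phi$ by $\chi:=\phi+\omega\bar s$ modulo $2\pi$, which leaves $J_n$ unchanged. Then $x_j=Ae^{\ii\chi+\ii\omega(s_j-\bar s)}$. Use the local coordinates
$$v:=\Big(\sqrt N(A'-A),\ \sqrt N(\chi'-\chi),\ (\omega'-\omega)/\delta_n^\circ\Big),$$
and let $m(v)$ be the corresponding mean of $Y$.

The three partial derivatives of $x$ at $v=0$ are orthogonal in $\mbR^{2N}$, with norms $1$, $A$ and $A$. Differentiating $H$ adds a term of norm $O(\delta_n^\circ\sqrt N)=o(1)$. So the singular values of the Jacobian $\dot m(0)$ are bounded away from 0 and $\infty$. The Fisher information for $v$ is $\dot m(0)^*\dot m(0)/\sigma^2$, and $\sigma$ is orthogonal to $v$. Hence $J_n\asymp(\delta_n^\circ)^{-2}$, and the second claim follows from Theorem~\ref{theor:rates}.

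Now assume $\mathrm T(c_1\rho)$. Theorem~\ref{theor:rates} gives an estimator of $\omega$ at rate $\delta_n^\circ$, which we round to a grid of step $\delta_n^\circ$ in the band. For each deterministic $\omega'=\omega+O(\delta_n^\circ)$ we have $\sum_je^{\ii(\omega-\omega')(s_j-\bar s)}=N+O(1)$, because the linear term vanishes. Thus
$$\sum_{j=1}^Ne^{-\ii\omega'(s_j-\bar s)}\,V_j^+(\omega')R_j=NAe^{\ii\chi}+O_\Prob(\sqrt N).$$
The argument of this sum at the rounded estimator therefore estimates $\chi$ at rate $N^{-1/2}$. Lemma~\ref{lemm:pilot} does the same for $A$. Round these two estimators to grids of step $N^{-1/2}$. We obtain a starting point whose local coordinate $v_0$ is tight and has a bounded number of possible values in each bounded set.

Perform one Gauss--Newton step,
$$v_1:=v_0+\dot m(v_0)^+\big(Y-m(v_0)\big).$$
On bounded sets, the second derivatives of $m$ have norms $O\big(N^{-1/2}+(s_N-s_1)\delta_n^\circ\big)=o(1)$. For each deterministic bounded $v_0$, it follows that $m(0)-m(v_0)=-\dot m(v_0)v_0+o(1)$. Moreover $\dot m(v_0)^+-\dot m(0)^+$ has three rows and norm $o(1)$. A union bound over the possible values of $v_0$ gives
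$$v_1=\sigma\,\dot m(0)^+\varepsilon+o_\Prob(1).$$
The main term is centred Gaussian, with the inverse Fisher information as covariance. So the frequency given by this step is efficient.
\end{proof}

Theorems~\ref{theor:rates} and~\ref{theor:effic} concern the existence of estimators. They make no claim about the maximum likelihood estimator or about computing time.

\section{Examples}\label{sect:examples}

\subsection{Short sessions over an exponentially long period}

The dependence on $\rho$ in Theorem~\ref{theor:rates} cannot be removed. Fix $\gamma>0$ and put $\tau:=e^{\gamma N}$. Draw $N$ origins independently and uniformly in $[0,\tau]$. Start at each one a session of thirteen instants with step $2h/3$, which contains exactly one block. The design is then held fixed and translated so as to start at 0; this does not change $|G_n|$. By the Borel--Cantelli lemma, almost surely for large $N$, the sessions are separated by pauses and $\delta_n^\circ\asymp1/(\tau\sqrt N)$.

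\begin{proposition}\label{prop:example}
If $\rho<\gamma/c_2$, the rate $N^{-1/2}$ is attainable on $\Theta_\rho$, and any given rate $\delta_n=o(N^{-1/2})$ is almost surely not attainable. If $\rho$ is large enough, there is almost surely an efficient estimator on $\Theta_\rho$, whose rate is $N^{-1/2}e^{-\gamma N}$.
\end{proposition}

\begin{proof}
Let
$$F(\lambda):=I_0\big(c|G_n(\lambda)|\big)=\frac1{2\pi}\int_0^{2\pi}\prod_je^{c\cos(\lambda s_j+\varphi)}\,d\varphi.$$
Covering $[0,\tau]$ by whole periods gives, for the expectation over the design,
\begin{equation}\label{eq:EF}
\Esp F(\lambda)\le I_0(c)^N\Big(1+\frac{2\pi}{|\lambda|\tau}\Big)^N.
\end{equation}
The Fourier coefficients of $e^{c\cos x}$ are positive, and so is the Fourier transform of $e^{-N\lambda^2}$. Keeping only the constant terms, we get $\int e^{-N\lambda^2}F\,d\lambda\ge I_0(c)^N\sqrt{\pi/N}$. Use~(\ref{eq:EF}) for $|\lambda|\ge N/\tau$, and $F\le e^{cN}$ elsewhere. Then, for an absolute constant $C$,
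$$\Esp\,\nu_{n,c}\big(|\lambda|\le M\delta_n\big)\le C\big(M\delta_n\sqrt N+N^{3/2}e^{(c-\gamma)N}\big).$$
If $c<\gamma$ and $\delta_n=o(N^{-1/2})$, Fatou's lemma shows that $\mathrm T(c)$ fails almost surely. Theorem~\ref{theor:rates} and Lemma~\ref{lemm:pilot} give the first claim.

For $|\lambda|\le1/\tau$ we have $|G_n|\ge N/2$. The identity $N^2-|G_n|^2=\sum_{j,l}\big(1-\cos\lambda(s_j-s_l)\big)$ shows that $N-|G_n|$ lies between $\frac13(\lambda/\delta_n^\circ)^2$ and $(\lambda/\delta_n^\circ)^2$. Recall that $I_0(x)\asymp e^x/\sqrt x$ for $x\ge1$. Hence on this interval the measure $e^{-N\lambda^2}F\,d\lambda$ has mass $e^{(c-\gamma+o(1))N}$ and, once normalized, is tight at scale $\delta_n^\circ$.

For all large $c$ we have $(1+2\pi)I_0(c)\le e^{c-2\gamma}$. By~(\ref{eq:EF}), the mass of $\{|\lambda|>1/\tau\}$ then has expectation $O(e^{(c-2\gamma)N})$. It is almost surely negligible, by Markov's inequality and the Borel--Cantelli lemma. So $\mathrm T(c)$ holds for $\{\delta_n^\circ\}$, and Theorem~\ref{theor:effic} applies.
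\end{proof}

\subsection{Phase differences on a graph}

Attach independent uniform angles $\alpha_x$ to the vertices of a finite graph. On each edge $xy$, observe $ae^{\ii(\alpha_x-\alpha_y)}$ in standard Gaussian noise. This is a periodic phase model, and $\mu_c$ is the XY model with density proportional to $\exp\{\beta\sum_{xy}\cos(u_x-u_y)\}$, where $\beta=2ca^2$. Let $\Gamma_\beta(x,y)$ be the mean of $\cos(u_x-u_y)$ in that model. Theorem~\ref{theor:risk}(c) gives, for any two vertices,
$$\Gamma_{a^2/4}(x,y)\le\Esp\Big|\Esp\big[e^{\ii(\alpha_x-\alpha_y)}\,\big|\,Z\big]\Big|^2\le\Gamma_{2a^2}(x,y).$$
The three terms increase with the graph, the outer ones by the inequality of Ginibre (1970). So the bounds pass to any connected locally finite graph, with free boundary conditions. On every such graph, the middle term is bounded away from zero over all pairs for some $a$ if and only if $\inf_{x,y}\Gamma_\beta(x,y)>0$ for some $\beta$. In other words, phase differences can be estimated uniformly better than by guessing, at some positive noise level, exactly when the XY model has long-range order at some positive temperature.

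\section{Appendix A}

The proof of the first lemma replaces observations one at a time. This is the usual tensorization argument for comparing channels, as in Polyanskiy and Wu (2020) and Abbe and Boix-Adser\`a (2020).

\begin{lemm}\label{lemm:poisson}
Inequality~(\ref{eq:lessnoisy}) holds for every prior and every real square integrable function $\psi$ of $\alpha$.
\end{lemm}

\begin{proof}
We first compare two weak observations of one unit vector $x=x(\alpha)\in\mbR^2$. Let $0<\epsilon\le1$ and $z:=\epsilon x+\xi$. Let $\Xi_\epsilon$ consist of a Poisson number of points, with mean $2\epsilon^2$, drawn from the density $1+\ps yx$ on the circle. Centre $\psi$, and put $v:=\Esp[\psi^2]$ and $b:=\Esp[\psi x]$, so that $|b|^2\le v$. Below, $C$ denotes absolute constants.

The posterior density given $z$, relative to the prior, is $r:=e^{\epsilon\ps zx}/\int e^{\epsilon\ps z{x'}}\Prob(dx')$. At fixed $z$, its second derivative in $\epsilon$ is bounded by $4|z|^2e^{2|z|}$. Hence
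$$\big|r-1-\epsilon\ps z{x-\Esp x}\big|\le2\epsilon^2|z|^2e^{2|z|}.$$
It follows that $\big\|\Esp[\psi|z]-\epsilon\ps\xi b\big\|_2\le C\epsilon^2\sqrt v$, and so
$$\Var\,\Esp[\psi|z]\le\epsilon^2|b|^2+C\epsilon^3v.$$
For a single point $y$, pairing $y$ with $-y$ gives
$$\Var\,\Esp[\psi|y]=\int\frac{\ps yb^2}{1+\ps y{\Esp x}}\,dy\ge\int\ps yb^2\,dy=\frac{|b|^2}2.$$
The number of points is independent of $\alpha$. Using only the first point, when there is one, we get
$$\Var\,\Esp[\psi|\Xi_\epsilon]\ge\big(1-e^{-2\epsilon^2}\big)\frac{|b|^2}2\ge\epsilon^2|b|^2-\epsilon^4v.$$
Consequently, for every prior,
\begin{equation}\label{eq:onestep}
\Esp\,\Var(\psi|\Xi_\epsilon)\le\Esp\,\Var(\psi|z)+C\epsilon^3\,\Var\,\psi.
\end{equation}

Let $l$ be a large integer and $\epsilon_j:=a_j/\sqrt l$. By sufficiency, $Z_j$ is equivalent to $l$ independent Gaussian observations of amplitude $\epsilon_j$. Likewise, the $j$-th part of $\Xi$ is equivalent to $l$ independent copies of $\Xi_{\epsilon_j}$. Replace the $Nl$ Gaussian observations one at a time by their Poisson counterparts. At each step apply~(\ref{eq:onestep}) conditionally on the other $Nl-1$ observations. The conditional variance of $\psi$ has mean at most $v$, so
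$$\Esp\,\Var(\psi|\Xi)\le\Esp\,\Var(\psi|Z_+)+Cv\,l^{-1/2}\sum_ja_j^3.$$
It remains to let $l\to\infty$.
\end{proof}

\begin{lemm}\label{lemm:matrices}
Under A1 there are $\kappa,K>0$, depending only on $h$ and $\omega_\pm$, with the following properties for all $w,w'\in[\omega_-,\omega_+]$. The singular values of $V_j(w)$ and of $H(w)$ are at least $\kappa$. The operator norms of $H(w)$, $H'(w)$ and $H''(w)$ are at most $K$. Finally,
\begin{equation}\label{eq:sep}
|V_j(w)z-V_j(w')z'|\ge\kappa\,|w-w'|\,|z|,\qquad z,z'\in\mbC.
\end{equation}
\end{lemm}

\begin{proof}
Consider the $4\times4$ matrix
$$\Big[\,V_j(w')\,,\ \frac{V_j(w)-V_j(w')}{w-w'}\,\Big],$$
with the derivative in place of the quotient when $w=w'$. Take $s_j$ as the origin of time. A nonzero vector in the kernel would give a nonzero solution $f$ of $(\partial^2+w^2)(\partial^2+w'^2)f=0$ with zero integral over each of the four intervals. Then $f$ has four distinct zeros in $[0,8h]$.

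The function $g(t):=\cos w'(t-4h)$ is positive on $[0,8h]$, and
$$\big(g^2(f/g)'\big)'=g\,(f''+w'^2f).$$
By Rolle's theorem, $f''+w'^2f$ has two zeros there. It is a sinusoid of frequency $w$ and $8h<\pi/w$, so it vanishes identically. Then $f$ is a sinusoid of frequency $w'$, and it vanishes for the same reason.

Thus the matrix is invertible. It depends continuously on $w$, $w'$ and the four interval lengths, which vary in a compact set. So its singular values are at least some $\kappa>0$. Applying it to $(z,0)$ gives the bound for $V_j$, and applying it to $\big(z-z',(w-w')z\big)$ gives~(\ref{eq:sep}). The Cauchy--Schwarz inequality on each interval of each block gives $|H(w)z|^2\ge\sum_j|V_j(w)z_j|^2\ge\kappa^2|z|^2$.

Again by the Cauchy--Schwarz inequality, the rows with $\Delta_i\le h$ contribute at most $16h|z|^2$ to $|H(w)z|^2$. Each $z_j$ occurs in at most two rows with $\Delta_i>h$, so these rows contribute at most $4|z|^2/(h\omega_-^2)$. Differentiation in $w$ only introduces factors bounded in terms of $16h$ and $1/\omega_-$. This gives $K$.
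\end{proof}

\begin{lemm}\label{lemm:pilot}
Under A1 and A2 there is an estimator of $(A,\omega,\sigma)$ with error $O_\Prob(N^{-1/2})$, uniformly on the compact subsets of every $\Theta_\rho$.
\end{lemm}

\begin{proof}
Let $Q_j(w)$ be the orthogonal projection of $\mbR^4$ onto the orthogonal complement of the range of $V_j(w)$. It has rank 2. By Lemma~\ref{lemm:matrices}, the matrices $Q_j$ and $V_j^+$ and their first two derivatives are uniformly bounded. Let $\wtilde\omega$ minimize $S(w):=\sum_j|Q_j(w)R_j|^2$ over $[\omega_-,\omega_+]$. We have $\Esp S(\omega)=2N\sigma^2$, and by~(\ref{eq:sep}),
$$\Esp S(w)-\Esp S(\omega)\ge N\kappa^2A^2(w-\omega)^2.$$
Put $S_0:=S-\Esp S$. Its first two derivatives are sums of $N$ independent centred variables with bounded variances. Hence
$$\sup|S_0'|\le|S_0'(\omega_-)|+\int_{\omega_-}^{\omega_+}|S_0''|=O_\Prob(\sqrt N).$$
The inequality $S(\wtilde\omega)\le S(\omega)$ gives $N\kappa^2A^2(\wtilde\omega-\omega)^2\le|\wtilde\omega-\omega|\sup|S_0'|$. Thus $\wtilde\omega-\omega=O_\Prob(N^{-1/2})$. Now set
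$$\wtilde\sigma^2:=\frac{S(\wtilde\omega)}{2N},\qquad
\wtilde A^2:=\frac1N\sum_{j=1}^N\Big(|V_j^+(\wtilde\omega)R_j|^2-\wtilde\sigma^2\,\mathrm{tr}\big(V_j^+V_j^{+*}\big)(\wtilde\omega)\Big).$$
With the true $\omega$ and $\sigma^2$ on the right sides, these are unbiased averages of independent variables with bounded variances. They are Lipschitz in the substituted values, with constants $O\big(1+N^{-1}\sum|R_j|^2\big)=O_\Prob(1)$. So their errors are $O_\Prob(N^{-1/2})$. Taking the square roots of their positive parts ends the proof.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep2pt}
\item Abbe, E. and Boix-Adser\`a, E. (2020). An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.} 30.
\item Abbe, E., Massouli\'e, L., Montanari, A., Sly, A. and Srivastava, N. (2018). Group synchronization on grids. \emph{Math. Stat. Learn.} 1. arXiv:1706.08561.
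\item Aizenman, M. (1982). Geometric analysis of $\phi^4$ fields and Ising models. \emph{Comm. Math. Phys.} 86.
\item Athley, F. (2005). Threshold region performance of maximum likelihood direction of arrival estimators. \emph{IEEE Trans. Signal Process.} 53.
\item Dehay, D., El Waled, K. and Monsan, V. (2019). Parametric estimation for a signal-plus-noise model from discrete time observations. arXiv:1903.06447.
\item Garban, C. and Spencer, T. (2022). Continuous symmetry breaking along the Nishimori line. \emph{J. Math. Phys.} 63. arXiv:2109.01617.
\item Ginibre, J. (1970). General formulation of Griffiths' inequalities. \emph{Comm. Math. Phys.} 16.
\item Hall, P., Reimann, J. and Rice, J. (2000). Nonparametric estimation of a periodic function. \emph{Biometrika} 87.
\item Holevo, A. S. (1982). \emph{Probabilistic and Statistical Aspects of Quantum Theory}. North-Holland.
\item Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
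\item Le Cam, L. and Yang, G. L. (2000). \emph{Asymptotics in Statistics: Some Basic Concepts}, 2nd ed. Springer.
\item L\'evy-Leduc, C., Moulines, E. and Roueff, F. (2008). Frequency estimation based on the cumulated Lomb--Scargle periodogram. \emph{J. Time Ser. Anal.} 29. arXiv:0801.0158.
\item Messager, A., Miracle-Sol\'e, S. and Pfister, C. (1978). Correlation inequalities and uniqueness of the equilibrium state for the plane rotator ferromagnetic model. \emph{Comm. Math. Phys.} 58.
\item Nishimori, H. (1981). Internal energy, specific heat and correlation function of the bond-random Ising model. \emph{Prog. Theor. Phys.} 66.
\item Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Stat. Learn.} 2.
\item Rife, D. C. and Boorstyn, R. R. (1974). Single-tone parameter estimation from discrete-time observations. \emph{IEEE Trans. Inform. Theory} 20.
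\item Walker, A. M. (1971). On the estimation of a harmonic component in a time series with stationary independent residuals. \emph{Biometrika} 58.
\item Walker, S. and Hjort, N. L. (2001). On Bayesian consistency. \emph{J. Roy. Statist. Soc. B} 63.
\item Weiss, A. J. and Weinstein, E. (1985). A lower bound on the mean-square error in random parameter estimation. \emph{IEEE Trans. Inform. Theory} 31.
\item Ziv, J. and Zakai, M. (1969). Some lower bounds on signal parameter estimation. \emph{IEEE Trans. Inform. Theory} 15.
\end{list}

\end{document}
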